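# Tails as Certificates: Critical Tsallis Orders in Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-Tails (Hsu, Lei and Chen, 2026) chooses the order $\alpha$ of a Tsallis regularizer from the tail index $\kappa$ of the proxy reward, using a heuristic rule. We ask whether $\kappa$ can *certify* an order, in the sense that lowering the temperature never lowers the true reward. We assume that the reward error is independent of the true reward; both are bounded and otherwise arbitrary. For policies supported in an exact power tail, the safe orders are those up to a critical value $\alpha^*(\kappa)$. We prove that $\alpha^*(\kappa)\ge 1+\kappa$, that $\alpha^*(1)=2$, and that $\alpha^*(\kappa)-1\sim\kappa$ for heavy tails. For light tails, $\alpha^*(\kappa)-1$ has order $\sqrt\kappa$ up to a logarithmic factor. Thus $\chi^2$ regularization is exactly critical for uniform scores, and no fixed $\alpha>1$ is safe for all tails. When the tail is only regularly varying, the low-temperature threshold is exactly $3/2$, for every $\kappa>1/2$ and every sufficiently small $\kappa$. A randomized version of Best-of-$N$ transfers these guarantees to finite samples.

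## 1 Introduction

Inference-time alignment draws several responses from a language model and lets a reward model choose among them. Since the reward model is imperfect, more selection pressure can raise the proxy score while lowering true quality. This is reward hacking, and it is well documented for Best-of-$N$ (`BoN`) (Gao et al., 2023).

One response is to change the regularizer. Inference-Time Pessimism (`ITP`) uses $\chi^2$ in place of KL (Huang et al., 2025). Best-of-Tails (`BoT`) moves between the two through the Tsallis order $\alpha$, which it raises with the estimated tail index $\kappa$ of the proxy (Hsu et al., 2026). The appeal of `BoT` is that $\kappa$ can be estimated without any true-reward labels. Its analysis, however, compares expansions of an upper bound on regret. This leaves open whether $\kappa$ determines anything about hacking itself.

In this paper, we ask which orders the proxy tail can certify as free of hacking. Some link between the two rewards is needed, since otherwise the true reward could be any function of the proxy. We use the standard model of independent additive error, with no shape condition on either component.

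In §2 we define the critical order and review earlier guarantees. In §3 we determine it up to a logarithmic factor for every $\kappa$, and then treat regularly varying tails. In §4 we give a finite-sample rule, and §5 discusses what remains open. All proofs are in the Appendix.

## 2 Reward Hacking through Monotonicity

Fix a prompt and draw $Y\sim\pi_{\sf ref}$. The proxy reward is $\hat r=r^*+\xi\in[0,1]$, with essential supremum $1$. An *instance* is any such model in which $r^*(Y)$ and $\xi(Y)$ are bounded and independent. Define the gaps
$$A=\operatorname{ess\,sup}r^*-r^*,\qquad B=\operatorname{ess\,sup}\xi-\xi,\qquad U=1-\hat r=A+B .$$
Only $U$ is observed. Its tail index is $\kappa$ when $\Pr(U\le u)$ behaves like $u^{1/\kappa}$ near $0$. Following Hsu et al., we call large $\kappa$ heavy and small $\kappa$ light.

**The Tsallis path.** For $\alpha>1$, put $\gamma=1/(\alpha-1)$ and consider
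$$\max_\pi\ \mathbb E_\pi[\hat r]-\frac{\lambda}{\alpha-1}\Big(\mathbb E_{\pi_{\sf ref}}\big[(\pi/\pi_{\sf ref})^\alpha\big]-1\Big).$$
By the first-order conditions, the maximizer and its true regret are
$$\pi_t\propto\pi_{\sf ref}\,[t-U]_+^{\gamma},\qquad R(t)=\frac{\mathbb E\big[A\,[t-U]_+^\gamma\big]}{\mathbb E\,[t-U]_+^\gamma},\tag{1}$$
where $t$ solves $\mathbb E[t-U]_+^\gamma=(\alpha\gamma\lambda)^\gamma$. The cutoff $t$ increases with the temperature $\lambda$. So there is no hacking on a range of cutoffs exactly when $R$ is nondecreasing there.

The case $\alpha=2$ is `ITP`. We study the low-temperature part of the path, where $\pi_t$ lives in the tail. Algorithm 1 of Hsu et al. omits the normalizing multiplier, so its weights correspond to cutoffs $t>1$ on the same path.

**The critical order.** An instance has a *window* $[0,T]$ of index $\kappa$ if, for some $c>0$,
$$\Pr(U\le u)=c\,u^{1/\kappa}\qquad(0\le u\le T).\tag{2}$$
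This is the Beta model of Hsu et al., imposed only on the tail. We call $\alpha$ *safe at $\kappa$* if $R$ is nondecreasing on $(0,T]$ for every instance and every such window. Let $\alpha^*(\kappa)$ be the supremum of the safe orders.

**Conditions on the error.** If the error is log-concave, the conditional mean of $r^*$ increases with $\hat r$. This is classical (cf. Efron, 1965), and Gui et al. (2026) develop its consequences for `BoN`. Kwa et al. (2024) and El-Mhamdi and Hoang (2024) derive limiting rewards from the tail of the error. These hypotheses concern a quantity that is not observed.

**Conditions on the joint law.** Khalaf et al. (2025), Gui et al. (2026) and Misra et al. (2026) study the turning points of reward curves using total positivity. Misra et al. also remove the turning points of `BoN` by pooling scores. Their criteria and remedies use the joint law of $r^*$ and $\hat r$. Given independence, ours use only the law of $\hat r$.

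**Conditions on the regularizer.** Huang et al. (2025) bound the regret of `ITP` under arbitrary errors of small mean square, which is the reason to want $\alpha>1$. For independent errors, KL has its own advantage, related to Theorem 4 of Kwa et al. (2024). Its weight factorizes, so its regret is $\mathbb E[Ae^{-A/\lambda}]/\mathbb E[e^{-A/\lambda}]$, which is always nondecreasing in $\lambda$. The weights in (1) do not factorize, and $\alpha^*$ measures how far from KL the monotonicity survives.

## 3 Reward Tails and the Critical Order

### 3.1 A Two-Response Identity

At one particular order, the slope of the regret is the mean of a square. Primes on $A$, $B$ and $U$ refer to a second, independent response.

**Proposition 1.** *Assume (2) and let $\alpha=1+\kappa$. For almost every $t\in(0,T)$,*
$$R'(t)=\frac{1}{\kappa t^2}\,\mathbb E\big[(A-A')^2\,\big|\,U+U'=t\big].\tag{3}$$
*Moreover, if $R$ is nondecreasing on $(0,T]$ at some order, then it is so at every smaller order. Hence every $\alpha\le1+\kappa$ is safe.*

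At this order, the derivative of the Tsallis weight is proportional to the proxy density at $t-U$. Differentiating the policy therefore amounts to drawing a second response and conditioning on the total score. Exchanging the two errors preserves that total, and this cancels their contribution.

### 3.2 Light vs. Heavy Tails: How Much Pessimism Is Safe?

Our main result locates the critical order for every tail index.

**Proposition 2.** *There are absolute constants $c,C>0$ such that the following hold.*

- ***Uniform tail.*** *$\alpha^*(1)=2$.*
- ***Heavy-tailed regime ($\kappa\ge1$).*** *$\kappa\le\alpha^*(\kappa)-1\le20\kappa$, and $(\alpha^*(\kappa)-1)/\kappa\to1$ as $\kappa\to\infty$.*
- ***Light-tailed regime ($\kappa\le1$).*** *$\alpha^*(\kappa)\le2$, and*
$$\frac{c\sqrt\kappa}{\log(2/\kappa)}\ \le\ \alpha^*(\kappa)-1\ \le\ C\sqrt\kappa .$$

The uniform case has a simple extremal instance. Let $A$ be uniform on $\{0,\frac14\}$ and let $B$ be uniform on $[0,\frac14]\cup[\frac12,\frac34]$. The proxy is then uniform on $[0,1]$, and every $\alpha>2$ hacks at $t=3/4$.

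For light tails, Proposition 1 is far from sharp. Under exponential tilting, a light power tail is nearly Gaussian. Cramér's (1936) theorem says that the independent summands of a Gaussian are Gaussian. We prove a local version of this rigidity that controls the sign of $R'$, even when the true reward is almost constant.

Proposition 2 supports the direction of the `BoT` rule, since light tails force $\alpha$ toward $1$. The reason differs from the one proposed for `BoT`. Under independent error, heavy tails *permit* pessimism, while on light tails pessimism can *create* hacking that KL would avoid. Every fixed $\alpha>1$, including `ITP`, hacks on some light-tailed instance.

### 3.3 Regularly Varying Tails

The Hill estimator is consistent under a weaker condition than (2), namely regular variation (Mason, 1982):
$$\lim_{u\downarrow0}\frac{\Pr(U\le xu)}{\Pr(U\le u)}=x^{1/\kappa}\qquad(x>0).\tag{4}$$
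There is now no given window, so we ask for monotonicity at all sufficiently low temperatures.

**Proposition 3.** *There is an absolute constant $\kappa_1>0$ such that the following hold.*

1. *Assume (4) and $1<\alpha\le3/2$. If $\alpha<1+\kappa$ or $\kappa\le\kappa_1$, then $R$ is nondecreasing on $(0,t_0]$ for some $t_0>0$.*
2. *For every $\kappa>0$ there is an instance with $\Pr(U\le u)=cu^{1/\kappa}(1+O(u))$ on which every $\alpha>3/2$ has $R'(t)<0$ at arbitrarily small $t$.*

Thus $3/2$ is the exact threshold whenever $\kappa>1/2$ or $\kappa\le\kappa_1$. The `BoT` rule $\alpha=1+\kappa/(\kappa+\kappa_0)$ crosses $3/2$ precisely at its pivot $\kappa_0$.

## 4 A Finite-Sample Rule

The path (1) can be sampled without computing a cutoff or a normalizer. The device is to condition on the first rejected priority, as in priority sampling (Duffield et al., 2007).

> **Algorithm 1.** Given $\alpha>1$ and $N\ge2$:
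> 1. Draw $Y_1,\dots,Y_N\sim\pi_{\sf ref}$ and compute $U_i=1-\hat r(Y_i)$.
> 2. Draw independent $V_i\sim{\rm Beta}(1,\gamma)$, where $\gamma=1/(\alpha-1)$.
> 3. Return the response that minimizes $U_i/V_i$.

**Proposition 4.** *Assume $\Pr(U=0)=0$. Conditionally on the second-smallest ratio being $t$, the output has law $\pi_t$. Let $\bar R_N$ be its unconditional true regret. If $R$ is nondecreasing on $(0,t_0]$, then for all $N'\ge N\ge2$,*
$$\bar R_{N'}\le\bar R_N+N(1-p_0)^{N-1},\qquad p_0=\mathbb E[1-U/t_0]_+^\gamma .$$
*Under (2), the expected proxy gap of the output, divided by that of `BoN`, converges as $N\to\infty$ to a limit that is at most $e$.*

At a safe order, extra samples can therefore hurt only by an exponentially small amount. To choose the order from data, compute a consistent Hill estimate $\hat\kappa$ on a separate sample and set $\alpha=1+\frac12\min(1,\hat\kappa)$. With probability tending to one, this order is covered by Proposition 1 under (2), and by Proposition 3 under (4).

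## 5 Final Remark

**Limitations.** Independence is a real restriction, and learned reward models can violate it. We also assume a known upper endpoint and an idealized tail. Our results concern the sign of $R'$, and the reversals in Proposition 3 are very small. The cutoff $t_0$ there depends on the instance and the order. We report no experiments.

**Future directions.** Two gaps remain. One is the logarithmic factor in Proposition 2. The other is the range $\kappa_1<\kappa\le1/2$ in Proposition 3, where we only place the threshold between $1+\kappa$ and $3/2$. We conjecture that it is $3/2$ for every $\kappa$.

## Appendix A: Omitted Proofs

We fix notation and prove three lemmas before turning to the propositions. Put $\beta=1/\kappa$, $n=\beta+\gamma$ and $e_p(x)=x^{p-1}\mathbb 1(x>0)/\Gamma(p)$. Then $e_p*e_q=e_{p+q}$ and $xe_p=p\,e_{p+1}$.

Let $\mu(da)$ and $\nu(db)$ be the laws of $A$ and $B$, and write $u=a+b$. Define
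$$G=\nu*e_{\gamma+1},\qquad H=\mu*G,\qquad Q=(a\mu)*G,\qquad \psi=G'/G .$$
Then $R=Q/H$, and under $\pi_t$ the gap $A$ has law $G(t-a)\mu(da)/H(t)$. If $G$ is $C^1$ near the relevant points, as it always is for $\gamma>1$, then
$$R'(t)={\rm Cov}_{\pi_t}\big(A,\psi(t-A)\big).\tag{A.1}$$

Multiplying $\mu$ or $\nu$ by a constant does not change $R$, and dilating both does not affect its monotonicity. A *window pair* on $[0,T]$ consists of finite positive measures $\mu,\nu$ on $[0,T]$ with $\mu*\nu=e_\beta(u)\,du$ on $[0,T]$. Both have $0$ in their support. Every window gives such a pair. Conversely, normalizing and rescaling a pair gives an instance, with responses $(a,b)$, $r^*=1-a$ and $\hat r=1-a-b$.

For a window pair, $H=e_{n+1}$ on $(0,T]$. Hence $R'=W_\gamma/(tH)$ there, where
$$W_\gamma(t)=tQ'(t)-nQ(t)=\iint a\,\big[u\,e_\gamma(t-u)-\beta e_{\gamma+1}(t-u)\big]\,d\mu\,d\nu .\tag{A.2}$$
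The bracket equals $e_\gamma(t-u)(nu-\beta t)/\gamma$. The function $W_\gamma$ is continuous on $(0,T]$, because $(a\mu)*\nu$ has density at most $ue_\beta(u)$ there.

**Lemma A.1.** *Let $\gamma\ge2$, and let $\mu,\nu$ be any locally finite positive measures on $[0,\infty)$ with $H(t)>0$. Suppose that $R(t)\le t/2$ and that, for some $c>0$,*
$$\Big|\frac{G^{(j)}(x)}{c\,e_{n+1-j}(x)}-1\Big|\le\frac1{14n}\qquad\Big(j=0,1,2,\quad \frac t{2n}\le x\le t\Big),$$
*where $G^{(j)}=\nu*e_{\gamma+1-j}$. Then $R'(t)\ge{\rm Var}_{\pi_t}(A)/t^2$.*

*Proof.* Scale to $t=1$, and put $\eta=1/(14n)$ and $\bar a=R(1)$. Almost everywhere on $[1/(2n),1]$,
$$\psi'(x)\le\frac{n(n-1)(1+3\eta)-n^2(1-4\eta)}{x^2}\le-\frac n{2x^2}\le-1 .$$
For $0<x<1/(2n)$, the definition of $G$ gives $\psi(x)\ge\gamma/x\ge4n$, whereas $\psi(1-\bar a)\le3n$. So for every $a\in[0,1)$,
$$(a-\bar a)\big(\psi(1-a)-\psi(1-\bar a)\big)\ge(a-\bar a)^2 .$$
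Take expectations and use (A.1). ∎

The next lemma replaces the triangle $a+b\le T$ by a rectangle, on which the two coordinates are independent. For a window pair and $\theta>0$, let
$$P_\theta=\theta^\beta e^{-\theta u}\,\mathbb 1(u\le T)\,\mu\otimes\nu,\qquad d(\theta)=1-\frac\beta{\theta T}.$$
The $u$-marginal of $P_\theta$ is the Gamma law of shape $\beta$ and rate $\theta$, restricted to $[0,T]$.

A *cut* is a choice of $T_1+T_2=T$, with restrictions $\mu_1=\mu|_{[0,T_1]}$ and $\nu_1=\nu|_{[0,T_2]}$. Writing hats for Laplace transforms, its *defect* at $\theta$ is $1-\theta^\beta\hat\mu_1(\theta)\hat\nu_1(\theta)\ge0$. Let $m=-(\log\hat\mu_1)'$ and $v=-m'$ be the mean and variance of $\mu_1$ tilted by $e^{-\theta a}$. Define $m_*$ and $v_*$ in the same way from $\nu_1$.

If the defect is at most $1/2$, the tilted law of $a+b$ is at most twice the Gamma law. In that case
$$v+v_*+(m+m_*-\beta/\theta)^2\le2\beta/\theta^2 .\tag{A.3}$$

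**Lemma A.2.** *There are absolute constants $c_0,C_0>0$ with the following property. If $d=d(\sigma)\ge C_0/\sqrt\beta$, then some cut has $T_1,T_2\ge dT/3$ and has defect at most $6e^{-c_0\beta d^2}$ at every $\theta\ge\sigma$.*

*Proof.* Scale to $T=1$, so that $\sigma>\beta$. First assume that some cut has defect at most $1/2$ on $[\sigma,\infty)$, and let $m,m_*$ refer to it. For large $C_0$, the right side of (A.3) is at most $(d/100)^2$. Define a new cut by
$$T_1-m(\sigma)=T_2-m_*(\sigma)=\tfrac12\big(1-m(\sigma)-m_*(\sigma)\big)\ge0.49\,d .$$

Fix $\theta\ge\sigma$ and $a>T_1$. Since $m$ is nonincreasing, $y=\beta/\theta-a$ satisfies $y\le m_*(\theta)-0.48d$. Put $I=[y-d/20,y+d/20]$ and $J=I+d/4$. We claim that
$$\int_Ie^{-\theta b}\,d\nu\le\int_Je^{-\theta b}\,d\nu .$$
We may assume that $I$ meets $[0,\infty)$, so that $0<y+d/4<m_*(\theta)$. Since $m_*$ decreases continuously to $0$, there is $\theta'>\theta$ with $m_*(\theta')=y+d/4$. Both intervals lie below $m_*(\theta)$, where $\nu$ agrees with its old restriction. Chebyshev's inequality then gives the claim with $\theta'$ in place of $\theta$. Lowering the tilt to $\theta$ favors $J$, which lies to the right of $I$, so the claim follows.

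Let $\epsilon\le2e^{-c_0\beta d^2}$ be the Gamma probability of $|u-\beta/\theta|>d/20$. For $b\in J$ we have $\beta/\theta+d/5\le a+b\le1$. Integrating the claim over $a>T_1$ therefore gives
$$P_\theta\big(a>T_1,\ |u-\beta/\theta|\le d/20\big)\le\epsilon .$$
The same holds for $b>T_2$, so the new cut has defect at most $3\epsilon$.

It remains to justify the initial assumption. For $\sigma\ge4\beta$ it holds for the cut $(\frac12,\frac12)$, by Markov's inequality. Whenever it holds at $\sigma$, the new cut has defect at most $1/4$ on $[\sigma,\infty)$, provided $C_0$ is large. Laplace transforms are nonincreasing, so that cut has defect at most $1/2$ on $[(2/3)^{1/\beta}\sigma,\infty)$. Finitely many such steps reach any admissible $\sigma$. ∎

**Lemma A.3.** *There are absolute constants $K,\beta_0$ with the following property. Suppose that $\beta\ge\beta_0$, $2\le\gamma\le\beta$, $t\le T\le2t$, and*
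$$1-\frac{\beta t}{nT}\ge\frac{K\log\beta}{\sqrt\beta}.$$
*Then every window pair on $[0,T]$ has $R'(t)\ge0$. The inequality is strict if $T=2t$ and $\mu((0,t))>0$.*

Truncating to obtain zero-free transforms is the method of Sapogov (1951). Harmonic estimates on zero-free regions are used for related purposes by Michelen and Sahasrabudhe (2019) and by Eremenko and Fryntov (2021).

*Proof.* Scale to $t=n$ and put $d=d(1)$. If the lemma fails, there is a sequence of counterexamples with $\beta\to\infty$ and $d\sqrt\beta/\log\beta\to\infty$. We work along this sequence, and call a quantity *negligible* if it is $O(\beta^{-k})$ for every $k$.

**Part 1: Zero-free discs.** For $\theta_0\ge1$, put $d_0=d(\theta_0)\ge d$. The cut *adapted to* $\theta_0$ is the one given by Lemma A.2 at $\sigma=\theta_0(1-d_0/4)$. Note that $d(\sigma)\ge3d_0/4$.

The measure $\mathcal E=e_\beta-\mu_1*\nu_1$ on $[0,\infty)$ is positive. So for $\Re s\ge\sigma$,
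$$|s^\beta\hat\mu_1(s)\hat\nu_1(s)-1|\le6\,(|s|/\Re s)^\beta e^{-c_0\beta d_0^2/2}.$$
Put $\varrho=c_1\theta_0d_0\ge c_1(\theta_0-1)$, where $c_1$ is a small absolute constant. On the disc $|s-\theta_0|\le4\varrho$ the bound above is less than $1/2$, so $\hat\mu_1$ has no zeros there. Consider
$$f(s)=\log\frac{\hat\mu_1(s)}{\hat\mu_1(\theta_0)}+m(\theta_0)(s-\theta_0).$$
By (A.3), $\Re f(s)\le f(\Re s)\le C\beta\varrho^2/\theta_0^2$. The Borel–Carathéodory inequality and Cauchy's estimate give
$$|v(s)|\le C\beta/\theta_0^2\qquad(|s-\theta_0|\le\varrho).\tag{A.4}$$

If two cuts both have negligible defect at a real $\theta$, then their values of $\theta^2v(\theta)$ differ negligibly. Indeed, for either cut, the first two tilted moments of $\theta a$ differ negligibly from those under $P_\theta$. This follows from Cauchy–Schwarz and $\int(\theta u)^4dP_\theta\le C\beta^4$.

From now on, $m$ and $v$ refer to the cut adapted to $1$. By (A.3), $\theta m(\theta)\le2\beta$ for $\theta\ge1$. We will also use the identity
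$$v(s)\hat\mu_1(s)^2=\tfrac12\iint(a-a')^2e^{-s(a+a')}\,\mu_1(da)\,\mu_1(da').\tag{A.5}$$

**Part 2: Small variance forces small mean.** We show that, for an absolute constant $L$,
$$\big(\sigma m(\sigma)\big)^4\le\beta^L\sigma^2v(\sigma)\qquad(\sigma\ge1).\tag{A.6}$$
Put $w(x)=\sigma^2v(\sigma x)$. If $w(1)=0$, then $\mu_1$ is an atom at $0$ and $m=0$. If $w(1)\ge1$, use $\sigma m(\sigma)\le2\beta$.

Otherwise, let $x_0\in(1,\infty]$ be the first point after $1$ where $x^2w(x)=1$. The right side of (A.5) is log-convex, so $(\log w)''\ge-2w\ge-2/x^2$ on $[1,x_0)$. Thus $g(x)=w(x)/x^2$ is log-convex there.

Suppose $x_0<\infty$, and put $q=g(1)/g(x_0)=w(1)x_0^4$. We claim that $q\ge\beta^{-L_0}$ for an absolute $L_0>0$, and we may assume $q\le1$. Log-convexity gives $x_0^2w(x)\le q^{c_1/4}$ on the segment $x_0-c_1(x_0-1)[\frac14,\frac12]$.

Let $\tilde v$ belong to the cut adapted to $\theta_0=\sigma x_0$. By Part 1, the function $x\mapsto\theta_0^2\tilde v(\sigma x)$ is holomorphic and bounded by $C\beta$ on the disc $|x-x_0|\le c_1(x_0-1)$. It equals $1+o(1)$ at the center, and it is at most $q^{c_1/4}$ plus a negligible term on the segment. The two-constants theorem on the slit disc gives
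$$\tfrac12\le C\beta\,\big(q^{c_1/4}+\text{negligible}\big)^\omega ,$$
where $\omega>0$ is absolute. This proves the claim.

Put $x_1=(\beta^{L_0}w(1))^{-1/4}$. Then $x_1\le x_0$ and $g\le x_1^{-4}$ on $[1,x_0)$. This also holds if $x_0=\infty$, since a bounded convex function on $[1,\infty)$ is nonincreasing. If $x_1\ge1$, then
$$\sigma m(\sigma)=\sigma m(\sigma x_1)+\int_1^{x_1}w\le\frac{2\beta}{x_1}+\frac1{x_1}\le\frac{3\beta}{x_1}.$$
If $x_1<1$, the final bound is immediate. This proves (A.6).

**Part 3: The case $m(1)\ge\beta^{-6}$.** Here $v(1)\ge\beta^{-L-24}$ by (A.6). From $W_\gamma(n)=n(Q'-Q)(n)$ we get
$$e^{-n}W_\gamma(n)=n\int a\,\phi(n-u)\,dP_1,\qquad \phi(x)=e^{-x}(e_\gamma-e_{\gamma+1})(x).$$
Since $|\phi|\le1$, restricting to the rectangle changes this negligibly. Put $s=1+i\tau$ and $p=-\hat\mu_1'\hat\nu_1$. Fourier inversion of $\phi$ gives
$$e^{-n}W_\gamma(n)=\frac n{2\pi}\int_{\mathbb R}p(s)(s-1)s^{-\gamma-1}e^{in\tau}\,d\tau+\text{negligible}.$$

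Let $\varrho=c_1d$ and $\Phi=\hat\mu_1\hat\nu_1=s^{-\beta}-\hat{\mathcal E}$. On $|\tau|\ge\varrho$, both $\Phi$ and $\Phi'$ are uniformly negligible; for $\hat{\mathcal E}'$, use Cauchy–Schwarz. The identity $p^2+\Phi'p+\Phi\hat\mu_1'\hat\nu_1'=0$ gives $|p|\le|\Phi'|+T|\Phi|^{1/2}$. Since $\gamma\ge2$, this range of $\tau$ contributes negligibly.

On $|\tau|\le\varrho$ we have $p=m\Phi$, and $|m|\le C\beta$ by (A.4). Replace $\Phi$ by $s^{-\beta}$ and integrate by parts, using $m'=-v$:
$$e^{-n}W_\gamma(n)=\frac1{2\pi}\int_{-\varrho}^{\varrho}v(s)\,s^{-n}e^{in\tau}\,d\tau+\text{negligible}.\tag{A.7}$$

Set $\tau=z/\sqrt n$. We first bound $v(s)/v(1)$. By (A.5) and $|\hat\mu_1(s)/\hat\mu_1(1)|^2\ge1-v(1)\tau^2$, we have $|v(s)|\le2v(1)$ whenever $2v(1)\tau^2\le1$. Using (A.4) for the remaining $\tau$, we get $|v(s)|/v(1)\le2+Cz^2$ on the whole range of integration.

Next we show that $v(s)/v(1)\to1$ for each fixed $z$. By Cauchy's estimate, it suffices to have $|v|=O(v(1))$ on a disc about $1$ of radius much larger than $\beta^{-1/2}$. After passing to a subsequence, there are two cases.

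- If $v(1)/\beta$ is bounded below, (A.4) provides the disc.
- If $v(1)/\beta\to0$, put $\ell=\min\{\varrho,(2v(1))^{-1/2}\}$ and $\Lambda=2+\log(2\beta/v(1))=O(\log\beta)$. The subharmonic function $\log|v/(2v(1))|$ is at most $C\Lambda$ on $|s-1|\le\ell$, and at most $0$ on the vertical diameter. In either half-disc, the arc has harmonic measure $O(|s-1|/\ell)$. So $|v|=O(v(1))$ on $|s-1|\le\ell/\Lambda$, and $\sqrt\beta\,\ell/\Lambda\to\infty$.

Finally, $s^{-n}e^{in\tau}\to e^{-z^2/2}$, with modulus at most $e^{-z^2/4}$. By dominated convergence, (A.7) equals $(1+o(1))\,v(1)/\sqrt{2\pi n}$, which is positive.

**Part 4: The case $m(1)<\beta^{-6}$.** Put $h=\beta^{-3}$ and $\varepsilon=\sqrt{m(n)}\le h$. Multiply $\mu$ and $\nu$ by reciprocal constants so that $\mu[0,h]=1$. Markov's inequality at tilt $n$ gives $\mu[0,\varepsilon]=1-O(h)$. At any tilt $\theta\ge1$, it gives $P_\theta(a>h)\le2h$.

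Let $\nu_\circ=\nu|_{[0,T-\varepsilon]}$, and define $G_\circ,H_\circ,Q_\circ,R_\circ$ from $(\mu,\nu_\circ)$. Let $j\in\{0,1,2\}$, so that $e_{\gamma+1-j}$ is nondecreasing. Pairs with $a\le\varepsilon$ and $b\le T-\varepsilon$ lie in the window, so
$$\mu[0,\varepsilon]\,G_\circ^{(j)}(x)\le e_{n+1-j}(x+\varepsilon).$$
For a lower bound, take $0<y\le n$ and $\theta=n/y$. The inequality $e_p(z)\le\theta^{1-p}e^{\theta z}$, valid for $p\ge1$, gives
$$e_{n+1-j}(y)=(\mu*G^{(j)})(y)\le G^{(j)}(y)+\theta^{j-n}e^nP_\theta(a>h).$$
By Stirling's formula, the last term is $O(h\sqrt n)\,e_{n+1-j}(y)$. Also $G_\circ^{(j)}(x)\ge G^{(j)}(x-h)$ for $x\le n$. Combining these bounds,
$$G_\circ^{(j)}(x)=\big(1+O(\beta^{-2})\big)\,e_{n+1-j}(x)\qquad(1/2\le x\le n).$$

Since $H_\circ\le H$, the probability measure $\zeta(da)=G_\circ(n-a)\mu(da)/H_\circ(n)$ dominates $(1-o(1))(1-a/n)^n\mu(da)$ on $[0,n-1]$. In particular, $\zeta[0,h]\to1$ and $R_\circ(n)\le n/2$. The same estimate gives $H_\circ(n)\sim H(n)$. Lemma A.1 now yields
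$$R_\circ'(n)\ge{\rm Var}(\zeta)/n^2 .$$

If $T\ge n+1$, then $R_\circ=R$ near $n$, and we are done. The variance is positive if $\mu((0,n))>0$, because $0$ lies in the support of $\mu$.

If $T<n+1$, then $d\le(\gamma+1)/\beta$, so $\gamma\to\infty$. Moreover, $T_1\le T-dT/3\le n-1$, and $(1-a/n)^n\ge e^{-na}$ on $[0,n-1]$. Since $\hat\mu_1(n)\ge e^{-nh}$, the measure $\zeta$ dominates half of the normalized tilt of $\mu_1$ at $n$. By (A.6),
$$R_\circ'(n)\ge\frac{v(n)}{2n^2}\ge\tfrac12\beta^{-L}\varepsilon^8 .$$
The pairs discarded in passing to $\nu_\circ$ have $u>n-\varepsilon>\beta$, so they contribute nonnegatively to (A.2). They also satisfy
$$(H'-H_\circ')(n)\le e_\beta(n)e_{\gamma+1}(\varepsilon)\le C\sqrt n\,\varepsilon^\gamma H(n).$$
Evaluate everything at $n$, where $H'=H\ge H_\circ$. Then
$$\frac{W_\gamma}{nH}\ge\frac{Q_\circ'-Q_\circ}{H}=\frac{H_\circ R_\circ'+R_\circ(H_\circ'-H_\circ)}H\ge\tfrac14\beta^{-L}\varepsilon^8-Cn^{3/2}\varepsilon^\gamma .$$
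This is eventually nonnegative, because $\varepsilon\le\beta^{-3}$ and $\gamma\to\infty$. Parts 3 and 4 together rule out the sequence of counterexamples. ∎

### A.1 Proof of Proposition 1

Take $\gamma=\beta$ and put $u'=t-u$. The bracket in (A.2) becomes $(u-u')e_\beta(u')$. Since $e_\beta*e_\beta=e_{2\beta}$, for almost every $t<T$,
$$W_\beta(t)=e_{2\beta}(t)\,\mathbb E\big[A(U-U')\mid U+U'=t\big].$$
Exchanging $B$ and $B'$ preserves the joint law and the sum, so the term $A(B-B')$ has conditional mean zero. Exchanging $A$ and $A'$ shows that $A(A-A')$ has the same conditional mean as $\frac12(A-A')^2$. Dividing by $t\,e_{2\beta+1}(t)=t^2e_{2\beta}(t)/(2\beta)$ gives (3).

For $\gamma'>\gamma$, (A.2) gives $W_{\gamma'}=W_\gamma*e_{\gamma'-\gamma}$. So nonnegativity on $(0,T]$ passes to every larger $\gamma$, that is, to every smaller order. ∎

### A.2 Proof of Proposition 2

**Part 1: Safe orders.** Proposition 1 gives $\alpha^*\ge1+\kappa$. For large $\beta$, take $\gamma=2K\sqrt\beta\log\beta\le\beta$. For any $t$ in the window, restrict the pair to $[0,t]$ and apply Lemma A.3 with $T=t$. Its hypothesis holds because $1-\beta/n\ge\gamma/(2\beta)$. This proves the light-tailed lower bound for small $\kappa$. Proposition 1 covers the remaining $\kappa\le1$ after decreasing $c$.

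**Part 2: A family of instances.** Let $\rho$ be a finite positive measure on $[1,\infty)$, and set
$$\mu=\delta_0+\rho,\qquad \nu=e_\beta*\sum_{j\ge0}(-1)^j\rho^{*j}.$$
The sum is locally finite and $\mu*\nu=e_\beta$. So we have a window pair whenever $\nu\ge0$ on $[0,T]$. Using $x\rho^{*j}=j\,(x\rho)*\rho^{*(j-1)}$ in (A.2), we obtain
$$W_\gamma=\sum_{j\ge1}\frac{(-1)^{j+1}}j\,(x^2\rho^{*j})*e_n .\tag{A.8}$$
A negative value of $W_\gamma$ in the window shows that $\alpha^*\le1+1/\gamma$.

For $\beta=1$, take $\rho=\delta_1$ and $T=4$. Then $\nu$ is Lebesgue measure on $[0,1]\cup[2,3]$, and $W_\gamma(3)=(2^\gamma-2)/\Gamma(\gamma+1)$. This is negative for every $\gamma<1$, so $\alpha^*(1)=2$.

**Part 3: Heavy tails ($\beta<1$).** Let $0<h<1$ and $\gamma\le\beta$. Let $\rho$ have density $c\,e_{1-\beta}(x-1)$ on $[1,1+h]$, where $c=1/((1+h)\Gamma(\beta))$. For $x>1$, the substitution $w=x(y-1)/(y(x-1))$ gives
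$$\int_1^xe_\beta(x-y)\,\frac{e_{1-\beta}(y-1)}{\Gamma(\beta)\,y}\,dy=e_\beta(x).$$
Hence $\rho*e_\beta\le e_\beta$, and $\nu=(e_\beta-\rho*e_\beta)*\sum_{j\ge0}\rho^{*2j}\ge0$.

At $t=2+h$, only two terms of (A.8) are nonzero. The positive term is at most $(1+h)^3c\,e_{2-\beta}(h)/\Gamma(n)$. The negative term has size at least $2c^2e_{2-\beta+\gamma}(h)$. Since $|(\log\Gamma)'|\le1$ on $[1,3]$, the ratio of the second to the first is at least
$$\frac{2\beta}{\beta+\gamma}\cdot\frac{(he^{-2})^\gamma}{(1+h)^4}.$$
For $h=1/10$ and $\gamma=\beta/20$, this exceeds $1.04$. So $\alpha^*-1\le20\kappa$.

Now take $\gamma=\vartheta\beta$ with any fixed $\vartheta\in(0,1)$. The ratio exceeds $1$ if we choose first $h$ and then $\beta$ small enough. Hence $(\alpha^*-1)/\kappa\to1$.

**Part 4: The bound $\alpha^*\le2$ for $\beta>1$.** Fix $\gamma<1$ and choose $q$ with $\max(0,n-2)<q<\beta-1$. For large $T$, take $\rho=e^\eta\delta_1$ with $\eta=q(\log T)/T$. Put
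$$S_p(x,\eta)=\sum_{j\ge0}(-e^\eta)^je_p(x-j).$$
Then $\nu$ has density $S_\beta$, and $W_\gamma=-\partial_\eta S_n$.

The Laplace transform of $S_p$ is $s^{-p}/(1+e^{\eta-s})$, with poles at $s_k=\eta+i\pi(2k+1)$. For $p>1$, $x\ge1$ and $0\le\eta\le1$, moving the inversion contour to the left gives
$$S_p(x,\eta)=\sum_{k\in\mathbb Z}s_k^{-p}e^{s_kx}+\frac1{2\pi i}\int_{\mathcal H}\frac{s^{-p}e^{sx}}{1+e^{\eta-s}}\,ds .$$
Here $\mathcal H$ is the Hankel contour at distance $1/x$ from the negative axis. Substituting $s=z/x$ shows that the Hankel term is $e_p(x)/(1+e^\eta)+O(x^{p-2})$. Its $\eta$-derivative is $O(x^{p-1})$. Both estimates are uniform in $\eta$.

For $e\le x\le T$ we have $e^{\eta x}\le x^q$. So $S_\beta>0$ on $[X,T]$, for a constant $X$ independent of $T$. On $[1,X]$, $S_\beta$ converges uniformly to $S_\beta(x,0)\ge e_\beta(x)-e_\beta(x-1)>0$. On $[0,1]$, it equals $e_\beta$. Thus $\nu\ge0$ on $[0,T]$ for large $T$.

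The function $\Pi(x)=\sum_ks_k^{-n}e^{i\pi(2k+1)x}$ is real and satisfies $\Pi(x+1)=-\Pi(x)$. Its maximum is therefore at least the modulus of any Fourier coefficient, and $|s_0|^{-n}\ge4^{-n}$. At a maximizer $x\in[T-2,T]$,
$$W_\gamma(x)=-xe^{\eta x}\Pi(x)+O(T^q+T^{n-1})\le-c'T^{1+q}+O(T^q+T^{n-1}),$$
with $c'>0$ independent of $T$. This is negative for large $T$.

**Part 5: Light tails ($\beta\to\infty$).** Put $k=\beta-1$ and $T=\sqrt{k/\log3}$. Take $\rho=w\delta_1$ with $w=3(1-1/T)^{-k}$. For $1<x\le T$, the density of $\nu$ divided by $e_\beta(x)$ is $\sum_j(-z)^jc_j$, where
$$z=w(1-1/x)^k\le3,\qquad c_j=\big([1-j/x]_+\,(1-1/x)^{-j}\big)^k .$$
These coefficients satisfy $c_{j+1}\le e^{-kj/x^2}c_j\le3^{-j}c_j$.

If $z\le1$, the series alternates with nonincreasing terms, so it is nonnegative. If $1\le z\le3$, then $1/x-1/T\le1/T^2$, so $c_j\to3^{-j(j-1)/2}$ uniformly. The series then converges uniformly to
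$$\Theta(z)=\sum_{j\ge0}(-z)^j3^{-j(j-1)/2}=\Big(1-\frac z3\Big)^3+\frac{z^4}{3^6}-\frac{z^5}{3^{10}}+\cdots,$$
which is positive on $[1,3]$. Hence $\nu\ge0$ on $[0,T]$ for large $\beta$.

Take $\gamma=cT$ with $c>0$ fixed. By (A.8) and dominated convergence, $W_\gamma(T)/e_n(T)\to-z\Theta'(z)$ at $z=3e^{-c}$. Since $3\Theta'(3)\ge\frac49-\frac5{243}>0$, this limit is negative for small $c$. Thus $\alpha^*-1\le C\sqrt\kappa$ for small $\kappa$. Part 4 covers the remaining $\kappa<1$ after increasing $C$. ∎

### A.3 Proof of Proposition 3

**Part 1: Monotonicity for $\gamma\ge2$.** Choose $\kappa_1$ so that Lemma A.3 applies with $T=2t$ whenever $\beta\ge1/\kappa_1$ and $2\le\gamma\le\beta$. Suppose that $R'(t_k)<0$ along some sequence $t_k\to0$. Define
$$\mu_k[0,x]=\frac{\mu[0,t_kx]}{\mu[0,t_k]},\qquad \nu_k[0,x]=\frac{\nu[0,t_kx]}{\nu[0,t_k]}.$$
With $F(u)=\Pr(U\le u)$, we have $F(u)\le\mu[0,u]\,\nu[0,u]\le F(2u)$. By (4), both sequences are therefore locally bounded. Along a subsequence they converge vaguely to measures with $\mu_\infty*\nu_\infty=c\,e_\beta$ on $[0,\infty)$, for some $c>0$. Since $e_\gamma$ and $e_{\gamma+1}$ are continuous, $R'(t_k)=R_k'(1)\to R_\infty'(1)$.

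Suppose first that $\mu_\infty((0,1))>0$. If $\gamma>\beta$, the proof of Proposition 1 shows that $R_\infty'(1)$ is a positive multiple of
$$\int(a-a')^2\,e_{\gamma-\beta}(1-u-u')\,d(\mu_\infty\otimes\nu_\infty)^{\otimes2}.$$
This is positive, because both supports contain $0$. If $\gamma\le\beta$, the hypothesis forces $\kappa\le\kappa_1$, and Lemma A.3 gives $R_\infty'(1)>0$. Either conclusion contradicts $R'(t_k)<0$.

Suppose instead that $\mu_\infty((0,1))=0$. Then $\mu_\infty$ has an atom at $0$. It follows that $\nu_\infty$ has no atoms and equals $c'e_\beta$ on $[0,1]$, for some $c'>0$. For $j=0,1,2$, the monotone functions $G_k^{(j)}$ converge to $c'e_{n+1-j}$ pointwise on $[0,1]$, and hence uniformly. Also $R_k(1)\to0$. Lemma A.1 gives $R_k'(1)\ge0$ for large $k$, which is again a contradiction.

**Part 2: Hacking for $\gamma<2$.** Let $b_1=1/10$, $a_k=e^{-1/b_k}$ and $b_{k+1}=e^{-1/a_k}$. Normalize the measures
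$$\mu=\delta_0+\sum_ka_k\delta_{a_k},\qquad \nu=e_\beta\mathbb 1_{[0,1/2]}+\sum_kb_k^{\beta+1}\delta_{b_k}.$$
Before normalization, $\mu[0,u]=1+O(u)$ and $\nu[0,u]=e_{\beta+1}(u)(1+O(u))$. Together with the atom of $\mu$ at $0$, this gives the stated tail.

Write $a=a_k$, $b=b_k$ and $t=b+a/2$, and let $k\to\infty$. Under $\pi_t$, the gap $A$ lies in $\{a\}\cup[0,a_{k+1}]$. On $[b/2,2b]$,
$$G(x)=G_0(x)+b^{\beta+1}e_{\gamma+1}(x-b),$$
where $G_0$ is smooth and $G_0$, $1/G_0$, $|G_0'|$, $|G_0''|$ are bounded by a fixed power of $1/b=\log(1/a)$. It follows that $\pi_t(A=a)\sim a$. Moreover, uniformly for $x\in[0,a_{k+1}]$,
$$\psi(t-x)-\psi(t-a)=(1+o(1))\,\Delta,\qquad \Delta=\frac{b^{\beta+1}e_\gamma(a/2)}{G_0(b)}.$$
Indeed, the remaining terms are $O((a+a^\gamma)b^{-C})$, which is $o(\Delta)$ because $\gamma<2$.

Subtracting the constant $\psi(t-a)$ inside (A.1) now gives
$$R'(t)\le\big(2a_{k+1}-(1-o(1))\,a^2\big)\Delta<0$$
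for all large $k$. ∎

### A.4 Proof of Proposition 4

Put $S_i=U_i/V_i$. These variables have a continuous law, and $\Pr(S_i\le t\mid Y_i)=[1-U_i/t]_+^\gamma$. So $Y_i$ conditioned on $S_i<t$ has law $\pi_t$. Conditioning on the winning index and on all the other ratios proves the first claim. Hence $\bar R_N=\mathbb E\,R(S_{(2)})$, where $S_{(2)}$ is the second-smallest ratio.

Adding candidates cannot increase $S_{(2)}$. On the event $S_{(2)}\le t_0$, it therefore cannot increase $R(S_{(2)})$. The complementary event has probability at most $N(1-p_0)^{N-1}$, and $0\le R\le1$. This proves the inequality.

Now assume (2), and put $M=\Gamma(n+1)/(\Gamma(\beta+1)\Gamma(\gamma+1))$. For $t\le T$,
$$\Pr(S_i\le t)=ct^\beta/M,\qquad \mathbb E_{\pi_t}U=\beta t/(n+1).$$
By the moments of uniform order statistics, the expected proxy gap of the output is asymptotic to $\frac\beta{n+1}\Gamma(2+\kappa)(M/(cN))^\kappa$. That of `BoN` is asymptotic to $\Gamma(1+\kappa)(cN)^{-\kappa}$. Their ratio tends to
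$$\frac{\beta+1}{n+1}\,M^{1/\beta}\le\frac{\beta+1}{\Gamma(\beta+1)^{1/\beta}}\le e .$$
The two steps use $\Gamma(n+1)\le(n+1)^\beta\Gamma(\gamma+1)$ and $\Gamma(\beta+1)\ge((\beta+1)/e)^\beta$. Both follow by integrating $\log x-1/x\le(\log\Gamma)'(x)\le\log x$. ∎
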